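# Laplacian Spectral Densities from Random Egonets: Beyond the Spectral Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egonets of radius $r$ are commonly used to estimate the first $2r+1$ spectral moments of a network. We ask whether they reveal more about the eigenvalue distribution than those moments do, and show that they can reveal much more. For every real symmetric matrix and every $r\ge2$, the unlabeled egonets determine the eigenvalue distribution within Wasserstein distance $4\rho/r$, where $\rho$ is the mean absolute off-diagonal row sum. No bound on the maximum degree or the spectral radius is needed. For the adjacency matrix and the combinatorial Laplacian, $\rho$ is the average degree. For the normalized Laplacian, it is twice the Randić index per node. Over normalized Laplacians of weighted graphs for which this quantity is at most $\rho$, the minimax error from $s$ random egonets has order $\min\{\rho,\ \rho/r+\sqrt{\rho/s}\}$, while that from $k$ exact moments has order $\min\{\rho,1/k\}$. The proof uses a one-parameter deformation of the matrix whose averaged spectral density is exactly local.

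## 1 Introduction

The eigenvalue distribution, or *spectral density*, of a network reflects much of its structure and dynamics. For a large network it must often be inferred from local samples. Wu and Preciado [1] considered samples in the form of *egonets*, the subgraphs induced by balls of radius $r$ around random nodes. From each egonet they extract $2r+1$ numbers, whose averages estimate the spectral moments of the normalized Laplacian. Their spectral bounds then depend on the egonets only through these averages.

In this paper we ask what is lost in that step. Moments must resolve the whole interval containing the spectrum, even when most nodes are weakly coupled and most eigenvalues lie in a small part of it. We show that egonets can be processed so that each node contributes an error proportional to its own coupling. The result holds for arbitrary weights and arbitrary topology.

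### 1.1 Previous Work

The extraction of spectral moments from local structure was developed in [1], [2]. Kong and Valiant [3] showed that $k$ moments determine a distribution on $[a,b]$ within Wasserstein distance $O((b-a)/k)$. This bound underlies the sublinear algorithms of [4], [5], [6]. Lower bounds appear in [7], which uses cycles of different lengths as hard instances, as we do. Li, Liao and Yang [8] recently showed that the local query complexity for accuracy $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$.

These guarantees scale with the length of an interval containing the spectrum. Bhattacharjee et al. [9] replace the spectral norm by a lower singular value, but they use global matrix–vector products. In graph limit theory, local convergence is known to imply weak convergence of spectral densities without any degree bound [10], [11]. We know of no earlier bound of order $1/r$ that is free of the spectral norm.

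Our construction draws on several known ideas. Lloyd [12] observed that Cauchy disorder makes an averaged resolvent explicit, and averaging over a monotone family of operators is standard in spectral theory [13]. The family we use is, up to a scalar, the vertex matrix of an equilateral quantum graph [14]. Our positive kernel is built from the Fejér–Korovkin kernel, which also appears in the kernel polynomial method [15].

### 1.2 Our contribution

Let $\rho$ be the mean absolute off-diagonal row sum of the matrix. Egonets are unlabeled principal submatrices on balls of radius $r\ge2$.

- We show that the spectral density of any real symmetric matrix, averaged over a suitable deformation, is exactly an average of functions of egonets. This gives an estimator with error at most $4\rho/r$, and a signed estimator with error $(\pi/4+o(1))\rho/r$ (Theorems 3.3, 3.5 and 3.6).
- For normalized Laplacians of weighted graphs, we find the minimax error up to absolute constants, both for $s$ random egonets and for $k$ exact moments (Theorems 4.1 and 4.2). When all egonets are available, they beat their $2r+1$ moments by a factor of order $\min\{r,1/\rho\}$.
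- For the adjacency matrix and the combinatorial Laplacian, we show that no fixed number of moments gives a small error, even on forests of average degree one (Proposition 5.1).
- We deduce that a simple graph with $m$ edges and odd girth $g\ge5$ has adjacency eigenvalues satisfying $\sum_i|\lambda_i+\lambda_{n+1-i}|\le(2\pi+O(1/g))\,m/g$. The constant $2\pi$ cannot be replaced by one below $4$ (Corollary 5.2).

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Let $H$ be a real symmetric matrix indexed by $n$ nodes. Distinct nodes $u,v$ are adjacent if $H_{uv}\neq0$. Write $H=\Delta+B$, where $\Delta$ is diagonal and $B$ has zero diagonal, and define
$$
\gamma_v=\sum_{u\ne v}|H_{uv}|,\qquad \Gamma=\operatorname{diag}(\gamma_v),\qquad \rho_p(H)=\Big(\frac1n\sum_v\gamma_v^p\Big)^{1/p}.
$$
By diagonal dominance, $\Gamma+B$ and $\Gamma-B$ are positive semidefinite.

For a loopless weighted graph with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_v)$, both $\rho_1(A)$ and $\rho_1(D-A)$ equal the average degree. If no node is isolated, the normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has spectrum in $[0,2]$, and
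$$
\rho_1(L)=\frac2n\sum_{\{u,v\}}\frac{A_{uv}}{\sqrt{d_ud_v}}\le1 .
$$
The sum is the Randić index of the graph. Thus $\rho_1(L)=1$ for regular graphs, while it can be small when most edges lead to hubs.

The *egonet* $H_{v,r}$ is the principal submatrix of $H$ on the nodes within $r$ hops of $v$, with $v$ marked and all labels erased. For $H=L$ this is the egonet of the "Laplacian graph" of [1]. Its entries involve the degrees of the boundary nodes, so reading it from an induced subgraph of the network takes one extra hop.

The *spectral measure at $v$* is defined by $\int f\,d\mu_v(H)=[f(H)]_{vv}$. The *spectral density* $\mu(H)=\frac1n\sum_v\mu_v(H)$ gives mass $1/n$ to each eigenvalue.

We write $W_p$ for the Wasserstein distance. Recall that $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$, and also the $L^1$ distance between the distribution functions. These formulas define $W_1$ for signed measures of total mass one as well.

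With $\|\cdot\|_p$ the Schatten norm, the Lidskii–Mirsky inequality [16] states that symmetric $n\times n$ matrices satisfy
$$
W_p(\mu(H),\mu(H'))\le n^{-1/p}\|H-H'\|_p. \tag{2.1}
$$

### 2.2 Problem Statement

For $0<\rho\le1$, let $\mathcal G(\rho)$ be the class of finite weighted graphs without isolated nodes for which $\rho_1(L)\le\rho$. An estimator of $\mu(L)$ may know $n$ and $\rho$, may be randomized, and may return a signed measure of mass one. We consider the minimax expected $W_1$ error over $\mathcal G(\rho)$ for three kinds of data:

- $\mathcal E_r(\rho)$, when the multiset of all egonets of radius $r$ is given;
- $\mathcal E_{r,s}(\rho)$, when the egonets of $s$ independent uniform nodes are given;
- $\mathcal M_k(\rho)$, when the first $k$ spectral moments are given exactly.

**Problem.** Determine these three quantities. In particular, is $\mathcal E_r(\rho)$ of smaller order than $\mathcal M_{2r+1}(\rho)$?

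## 3 Spectral Densities from Random Egonets

We first suppose that every egonet is available, and turn to sampling in Subsection 3.3. Throughout this section, $H$ is an arbitrary real symmetric matrix.

### 3.1 Deformed Spectral Densities as Averages

**Definition 3.1.** For $\cos\theta\ne0$, let
$$
H(\theta)=\Delta+\sec\theta\,B+\tan\theta\,\Gamma ,
$$
so that $H(0)=H$. For a real trigonometric polynomial $K$, let
$$
\mu_v^K(H)=\int_0^{2\pi}K(\theta)\,\mu_v(H(\theta))\,d\theta,\qquad \mu^K(H)=\frac1n\sum_v\mu_v^K(H).
$$

Each measure $\mu_v(H(\theta))$ may depend on the entire network. The next lemma shows that the dependence on distant nodes cancels in the average.

**Lemma 3.2.** *If $K$ has degree at most $N$, then $\mu_v^K(H)$ is determined by the closed walks of length at most $N$ at $v$. Each walk enters only through the product of the entries of $B$ along it and the numbers $H_{uu},\gamma_u$ at the nodes it visits.*

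*Proof.* Fix $z$ with $\operatorname{Im}z<0$. With $t=e^{i\theta}$, the functions $\sec\theta$ and $\tan\theta$ become
$$
\sigma(t)=\frac{2t}{1+t^2},\qquad \tau(t)=i\,\frac{1-t^2}{1+t^2}.
$$
For $|t|<1$, both
$$
\tau+\sigma=i\,\frac{1-it}{1+it}\quad\text{and}\quad \tau-\sigma=i\,\frac{1+it}{1-it}
$$
have positive imaginary part. Consider
$$
M(t)=\Delta-z+\sigma B+\tau\Gamma=\Delta-z+\frac{\tau+\sigma}2(\Gamma+B)+\frac{\tau-\sigma}2(\Gamma-B).
$$
Since $\Gamma\pm B\succeq0$, we have $\operatorname{Im}(x^*M(t)x)\ge|\operatorname{Im}z|\,\|x\|^2$ for every vector $x$. Hence $R(t)=[M(t)^{-1}]_{vv}$ is analytic in the unit disc and bounded by $1/|\operatorname{Im}z|$. Except at $t=\pm i$, it extends continuously to the circle, with values $[(H(\theta)-z)^{-1}]_{vv}$.

By dominated convergence, the Fourier coefficients of these boundary values are the Taylor coefficients of $R$ at $0$, and those of negative index vanish. Therefore
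$$
\int\frac{d\mu_v^K(H)(x)}{x-z}=\int_0^{2\pi}K(\theta)R(e^{i\theta})\,d\theta
$$
is a linear combination of the Taylor coefficients of $R$ of order at most $N$, with weights depending only on $K$.

The diagonal entries $H_{uu}-z+\tau(t)\gamma_u$ of $M(t)$ are nonzero at $t=0$, and $\sigma(0)=0$. For small $t$, the Neumann series gives
$$
R(t)=\sum_{\ell\ge0}(-\sigma(t))^\ell\sum_{v=v_0,v_1,\dots,v_\ell=v}\ \frac{\prod_{j=1}^\ell B_{v_{j-1}v_j}}{\prod_{j=0}^{\ell}\big(H_{v_jv_j}-z+\tau(t)\gamma_{v_j}\big)} .
$$
Walks of length greater than $N$ contribute $O(t^{N+1})$. So the stated data determine the Stieltjes transform of $\mu_v^K(H)$ on the lower half-plane. This transform determines a finite real measure. ∎

**Theorem 3.3.** *If $K$ has degree at most $2r-1$, then*
$$
\mu^K(H)=\frac1n\sum_v\mu_v^K(H_{v,r}),
$$
*where each egonet is deformed using its own row sums.*

*Proof.* A closed walk at $v$ of length at most $2r-1$ stays within $r-1$ hops of $v$. At such nodes, $H$ and $H_{v,r}$ have the same diagonal entries, the same incident edges and hence the same row sums. Lemma 3.2 gives $\mu_v^K(H)=\mu_v^K(H_{v,r})$. ∎

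If $\Delta$ and $\Gamma$ are scalar, then $H(\theta)$ is a function of $H$ and the construction uses only moments. The gain comes from letting $\gamma_v$ vary from node to node.

### 3.2 Error of the Deformation

We now choose $K$ concentrated near $0$ and vanishing at the poles $\pm\pi/2$.

**Lemma 3.4.** *For real $\alpha,\beta$ and $p\in\{1,2\}$,*
$$
n^{-1/p}\|\alpha B+\beta\Gamma\|_p\le\sqrt{\alpha^2+\beta^2}\;\rho_p(H).
$$

*Proof.* Write $\alpha B+\beta\Gamma=\frac{\beta+\alpha}2(\Gamma+B)+\frac{\beta-\alpha}2(\Gamma-B)$. Both matrices $\Gamma\pm B$ are positive semidefinite with trace $n\rho_1$. So the trace norm is at most $\max\{|\alpha|,|\beta|\}\,n\rho_1$. For $p=2$, the matrices $B$ and $\Gamma$ have disjoint supports, and $\|B\|_2^2\le\sum_v\gamma_v^2=\|\Gamma\|_2^2$. ∎

For $r\ge2$, put $N=2r-1$ and $c_j=\sin(j\pi/N)$. Let $F$ be the probability density on $[0,2\pi]$ proportional to $|\sum_{j=1}^{N-1}c_je^{ij\theta}|^2$, and set
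$$
K_r(\theta)=\frac{F(\theta)\cos^2\theta}{Z},\qquad Z=\int_0^{2\pi}F(\theta)\cos^2\theta\,d\theta .
$$
Then $K_r$ is a probability density and a trigonometric polynomial of degree at most $N$.

**Theorem 3.5.** *For $r\ge2$ and $p\in\{1,2\}$, the probability measure $\mu^{K_r}(H)$, which is determined by the egonets of radius $r$, satisfies*
$$
W_p\big(\mu(H),\mu^{K_r}(H)\big)\le\frac{2\sin(\pi/2N)}{\cos(\pi/N)}\,\rho_p(H)\le\frac{4\rho_p(H)}r .
$$

*Proof.* We have $H(\theta)-H=(\sec\theta-1)B+\tan\theta\,\Gamma$. By (2.1) and Lemma 3.4,
$$
W_p\big(\mu(H),\mu(H(\theta))\big)\le h(\theta)\rho_p,\qquad h(\theta)^2=\frac{2(1-\cos\theta)}{\cos^2\theta}.
$$
Since $c_0=c_N=0$ and $c_{j-1}+c_{j+1}=2c_j\cos(\pi/N)$, we get $\int F\cos\theta\,d\theta=\cos(\pi/N)$. Jensen's inequality then gives $Z\ge\cos^2(\pi/N)$. Hence
$$
\int K_rh^2\,d\theta=\frac{2(1-\cos(\pi/N))}{Z}\le\frac{4\sin^2(\pi/2N)}{\cos^2(\pi/N)} .
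$$
The first inequality of the theorem follows from the convexity of $W_p^p$ under mixtures, together with Cauchy–Schwarz when $p=1$. The coefficient equals $2$ for $r=2$. For $r\ge3$ it is at most $\pi/(N\cos(\pi/5))\le4/r$. ∎

A signed kernel improves the constant. We use two classical facts about approximation in $L^1[0,2\pi]$ by trigonometric polynomials of degree less than $m$ [17, Chapter 7]. First, the sawtooth $\psi(\theta)=(\pi-\theta)/2\pi$ can be approximated with error $\pi/(2m)$. Second, an absolutely continuous periodic function whose derivative has bounded variation can be approximated with error $O(m^{-2})$.

**Theorem 3.6.** *For each $N\ge3$ there is a real trigonometric polynomial $K$ of degree at most $N$ and integral one such that, for every $H$,*
$$
W_1\big(\mu(H),\mu^K(H)\big)\le\kappa_N\,\rho_1(H),\qquad \kappa_N=\frac{\pi}{2N}+O(N^{-2}).
$$
*Taking $N=2r-1$, egonets of radius $r$ give error $(\pi/4+O(1/r))\rho_1(H)/r$.*

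*Proof.* On $(0,2\pi)$, the function
$$
u(\theta)=\psi(\theta)-\frac{\sin\theta}4-\frac{\sin2\theta}{4\pi}
$$
vanishes, together with its derivative, at $\pi/2$ and $3\pi/2$. So $\eta=u/\cos^2\theta$ is smooth on $[0,2\pi]$, with endpoint values $1/2$ and $-1/2$. Thus $\eta-\psi$ is continuous and piecewise smooth as a periodic function. The two facts above give a real trigonometric polynomial $T$ of degree at most $N-2$ with
$$
\kappa_N:=\int_0^{2\pi}|\eta-T|\,d\theta\le\frac{\pi}{2(N-1)}+O(N^{-2}).
$$
Enlarging $\kappa_N$ if necessary, we may assume it has the stated form.

Put $w=(\eta-T)\cos^2\theta=u-T\cos^2\theta$ and $K=-w'$ on $(0,2\pi)$. Then $K$ is a trigonometric polynomial of degree at most $N$ that vanishes at the poles, and $\int K=w(0+)-w(2\pi-)=1$.

Let $f$ be continuously differentiable with $|f'|\le1$, and let $\Phi(\theta)=\frac1n\operatorname{tr}f(H(\theta))$. The derivative $H'(\theta)=(\Gamma+\sin\theta\,B)/\cos^2\theta$ is positive semidefinite, so
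$$
|\Phi'(\theta)|=\frac1n\big|\operatorname{tr}\big(f'(H(\theta))H'(\theta)\big)\big|\le\frac{\rho_1}{\cos^2\theta}.
$$
Moreover $\Phi=O(1/|\cos\theta|)$, so $w\Phi\to0$ at both poles. Integrating by parts on the three intervals into which the poles cut $(0,2\pi)$ gives
$$
\int K\Phi\,d\theta=\Phi(0)+\int w\Phi'\,d\theta .
$$
The last integral is at most $\kappa_N\rho_1$ in absolute value. Every 1-Lipschitz function is a uniform limit of such $f$, which completes the proof. ∎

### 3.3 Sampling Egonets and Density Estimation

Draw uniform nodes $v_1,\dots,v_s$ and angles $\theta_1,\dots,\theta_s$ with density $K_r$, all independently. Define
$$
\widehat\mu=\frac1s\sum_{j=1}^s\mu_{v_j}\big(H_{v_j,r}(\theta_j)\big).
$$
This estimator needs one eigendecomposition per egonet, and it does not use $n$ or $\rho_1(H)$.

**Theorem 3.7.** *Let $r\ge2$. If $H$ is the normalized Laplacian of a weighted graph and $\rho=\rho_1(H)$, then*
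$$
\mathbb E\,W_1(\widehat\mu,\mu(H))\le\frac{12\rho}r+\sqrt{\frac{2\rho}s}.
$$
*If $H$ is the adjacency matrix of a simple graph with average degree $d$, then*
$$
\mathbb E\,W_1(\widehat\mu,\mu(H))\le\frac{12d}r+(6+\ln s)\sqrt{\frac ds}.
$$

*Proof.* Let $c=1$ in the first case and $c=0$ in the second. For a probability measure $\xi$, put $T_\xi(x)=\xi((-\infty,x])$ if $x<c$, and $T_\xi(x)=\xi((x,\infty))$ otherwise. Write $\mu=\mu(H)$ and $\nu=\mu^{K_r}(H)$.

By Theorem 3.3, $T_{\widehat\mu}(x)$ is the average of $s$ independent variables in $[0,1]$ with mean $T_\nu(x)$. Hence
$$
\mathbb E|T_{\widehat\mu}(x)-T_\nu(x)|\le\varphi(T_\nu(x)),\qquad \varphi(y)=\min\{2y,\sqrt{y/s}\}.
$$
The function $\varphi$ is 2-Lipschitz, and $\int|T_\nu-T_\mu|=W_1(\nu,\mu)$. Theorem 3.5 therefore gives
$$
\mathbb E\,W_1(\widehat\mu,\mu)\le3W_1(\nu,\mu)+\int\varphi(T_\mu)\,dx\le\frac{12\rho_1(H)}r+\int\varphi(T_\mu)\,dx .
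$$

In the first case $T_\mu$ vanishes outside $[0,2]$, and Lemma 3.4 gives
$$
\int T_\mu\,dx=W_1(\mu,\delta_1)=\frac1n\|B\|_1\le\rho. \tag{3.1}
$$
By Cauchy–Schwarz, $\int\varphi(T_\mu)\le\sqrt{2\rho/s}$.

In the second case $\mu$ has second moment $d$, so $T_\mu(x)\le\min\{1,d/x^2\}$. Split each half-line at $|x|=\sqrt d$ and $|x|=\sqrt{ds}$. The three pieces contribute at most $\sqrt{d/s}$ times $1$, $\frac12\ln s$ and $2$, respectively. ∎

## 4 Comparison with Moment-Based Spectral Analysis

We now return to the normalized Laplacian and solve the problem of Subsection 2.2. The notation $\asymp$ means equality up to absolute constant factors.

### 4.1 Optimality of the Egonet Bounds

**Theorem 4.1.** *For $0<\rho\le1$, $r\ge2$ and $s\ge1$,*
$$
\mathcal E_r(\rho)\asymp\frac\rho r,\qquad \mathcal E_{r,s}(\rho)\asymp\min\Big\{\rho,\ \frac\rho r+\sqrt{\frac\rho s}\Big\}.
$$
*As $r\to\infty$, uniformly in $\rho$,*
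$$
\Big(\frac12-o(1)\Big)\frac\rho r\le\mathcal E_r(\rho)\le\Big(\frac\pi4+o(1)\Big)\frac\rho r .
$$
*The lower bounds already hold for simple unweighted graphs.*

*Proof.* The upper bounds follow from Theorems 3.5–3.7 and from (3.1), which shows that the constant estimator $\delta_1$ has error at most $\rho$.

For the lower bounds, we place a rational fraction $p<\rho$ of the nodes in copies of a regular graph, and the rest in stars with $b$ leaves. Such a star has $\rho_1=2\sqrt b/(b+1)$, and its spectral density tends to $\delta_1$ as $b\to\infty$. So the union lies in $\mathcal G(\rho)$ when $b$ is large. By taking disjoint copies, any finitely many such graphs can be given the same order.

*Radius.* Take the regular graph to be the cycle $C_g$. For fixed $p$ and $b$, all $g\ge g_0:=2r+2$ give the same multiset of egonets. At $x=1-\cos\theta$, with $0<\theta<\pi$, the spectral distribution function of $C_g$ is
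$$
F_g=\frac\theta\pi+\frac{1-2\{g\theta/2\pi\}}{g},
$$
where braces denote the fractional part. It follows that $|F_g-F_{2g}|=1/(2g)$ throughout $(0,2)$. The graphs built from $C_{g_0}$ and $C_{2g_0}$ thus have spectral densities at distance $p/g_0$. Letting $p\to\rho$ gives $\mathcal E_r(\rho)\ge\rho/(4r+4)$.

For the asymptotic constant, let $g$ be uniform on the integers in $[g_0,g_0+\sqrt r\,]$. When $\theta/2\pi$ is irrational, equidistribution shows that $g_0(F_g-\theta/\pi)$ converges in law to the uniform distribution on $[-1,1]$. Hence
$$
\inf_{y\in\mathbb R}\ \mathbb E_g\,|g_0F_g-y|\longrightarrow\tfrac12 .
$$
Integrate against $dx=\sin\theta\,d\theta$ and apply Fatou's lemma. Every estimator then has average error at least $(1-o(1))p/g_0$ on this family.

*Samples.* Take the regular graph to be a single edge. Compare the fractions $p=\rho/2$ and $p+\epsilon$, where $\epsilon=\frac14\min\{\rho,\sqrt{\rho/s}\}$, using rational approximations if necessary. The two spectral densities are at distance $(1-o(1))\epsilon$ as $b\to\infty$.

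The laws of the $s$ samples have Kullback–Leibler divergence at most $s\epsilon^2/(p(1-p))\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt8$. One of the two expected errors is therefore at least $\frac12(1-1/\sqrt8)(1-o(1))\epsilon$, so $\mathcal E_{r,s}(\rho)\ge\epsilon/4$. Finally $\mathcal E_{r,s}\ge\mathcal E_r$, since the sample can be simulated from the multiset. The two bounds together give the claim. ∎

### 4.2 Limits of the Spectral Moments

**Theorem 4.2.** *For $0<\rho\le1$ and $k\ge1$,*
$$
\mathcal M_k(\rho)\asymp\min\{\rho,1/k\}.
$$
*The lower bound already holds for weighted trees of depth two.*

*Proof.* The upper bound follows from (3.1) and the moment bound of [3] quoted in Subsection 1.1. For the lower bound, we construct two measures with equal moments and then realize them by trees.

*Step 1: measures.* Let $m=\max\{k,m_0\}$, where $m_0$ is a large absolute constant. Let $J(\phi)$ be the Jackson kernel, proportional to $(\sin(m\phi/2)/\sin(\phi/2))^4$ and normalized to have mean one. It is even and has degree $2m-2$. The mean of $J(\phi)\sin^2\phi$ is at most $C^2/m^2$ for an absolute constant $C$ [17, Chapter 7].

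Put $Q=4m$ and $\phi_j=\pi j/Q$. For $i\in\{0,1\}$, define
$$
\nu_i=\frac1Q\sum_{\substack{0\le j<2Q\\ j\equiv i\ (\mathrm{mod}\ 2)}}J(\phi_j)\,\delta_{\sin\phi_j}.
$$
Averaging over $Q$ equally spaced angles integrates trigonometric polynomials of degree below $Q$ exactly. So $\nu_0$ and $\nu_1$ are symmetric probability measures with the same moments through order $2m+1$. Their second moments are at most $C^2/m^2$.

The atoms of $\nu_i$ lie among the points $\sin\phi_j$ with $|j|\le Q/2$ and $j\equiv i \pmod 2$. Hence each atom of $\nu_0$ in $[-\frac12,\frac12]$ is at distance at least $1/Q$ from the support of $\nu_1$. For $m_0$ large, these atoms carry at least half of the mass, so $W_1(\nu_0,\nu_1)\ge1/(8m)$.

Now replace $\nu_i$ by $(1-a)\delta_0+a\nu_i$, where $a=\min\{1,\rho m/(2C)\}$. The moments still agree, and for an absolute constant $c>0$,
$$
\int|x|\,d\nu_i\le\rho/2,\qquad W_1(\nu_0,\nu_1)\ge c\min\{\rho,1/k\}. \tag{4.1}
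$$

*Step 2: rational masses.* Let $\xi_i$ be the law of $|x|$ under $\nu_i$. Mix both $\xi_i$ with the same small multiple of the uniform law on $k+1$ rational points of $(0,1)$. Then perturb the other atoms and all masses slightly, keeping total mass one, so that all are rational and all atoms lie in $(0,1)$.

The resulting discrepancies in $\int x^{2\ell}d\xi_i$, for $0\le\ell\le k$, are small rational numbers. Remove them by adjusting the masses of $\xi_1$ at the $k+1$ chosen points. This is an invertible rational Vandermonde system, and the masses stay positive if the perturbation is small enough. We redefine $\nu_i$ as the symmetrization of $\xi_i$. All these changes can be made arbitrarily small in $W_1$.

*Step 3: trees.* Let $X$ be the union of the supports of $\xi_0$ and $\xi_1$, and let $b$ be a multiple of all the denominators of their masses. For $x\in X$, put $a_x=1+b\,\xi_i(\{x\})$. Form the tree $T_i$ by attaching to a hub $o$, for each $x\in X$, exactly $a_x$ paths $o,u,w$ with weights
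$$
A_{ou}=\frac{1-x^2}{a_x},\qquad A_{uw}=\frac{x^2}{a_x}.
$$
The hub has degree $S=\sum_{x\in X}(1-x^2)$. The matrix $I-L$ has entry $x$ on $uw$ and entry $(1-x^2)/\sqrt{a_xS}$ on $ou$.

Consider the vectors that are constant across the paths of each type $x$. On this invariant subspace, in its natural orthonormal basis, $I-L$ has nonzero entries $x$ and $(1-x^2)/\sqrt S$. These do not depend on $i$. On the orthogonal complement, the eigenvalues are $\pm x$, each with multiplicity $b\,\xi_i(\{x\})$.

Consequently $T_0$ and $T_1$ have the same order and the same first $k$ spectral moments. As $b\to\infty$, the spectral density of $I-L$ on $T_i$ tends to $\nu_i$. The edges at the hub contribute $O(b^{-1/2})$ to $\rho_1(L)$, so $\rho_1(L)\to\int|x|\,d\nu_i$. By (4.1), for large $b$ both trees lie in $\mathcal G(\rho)$, and their spectral densities are at distance at least $\frac c2\min\{\rho,1/k\}$. ∎

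Combining Theorems 4.1 and 4.2 gives
$$
\frac{\mathcal M_{2r+1}(\rho)}{\mathcal E_r(\rho)}\asymp\min\Big\{r,\frac1\rho\Big\}.
$$
Over all graphs, that is for $\rho=1$, the reduction to moments loses only a constant factor. For small $\rho$, moments improve on the guess $\delta_1$ by at most a constant factor until $r$ is of order $1/\rho$. Egonets attain error $\varepsilon\rho$ with radius $O(1/\varepsilon)$, whatever the value of $\rho$.

## 5 Analysis of Examples

This section treats two families of simple unweighted graphs exactly. The first shows that the separation is stronger for unnormalized matrices.

**Proposition 5.1.** *For every $k$ there are two forests of the same order and of average degree one with the following property. For each of the matrices $A$ and $D-A$, their first $k$ spectral moments agree, while their spectral densities are at $W_1$ distance at least $1/3$.*

*Proof.* A star with $b$ leaves has $\operatorname{tr}A^{2j}=2b^j$ and $\operatorname{tr}(D-A)^j=(b+1)^j+b-1$ for $j\ge1$, and its odd adjacency moments vanish. So it suffices to match the order and the sums $\sum b^j$, $1\le j\le k$, taken over the stars of each forest.

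Let $q\ge2$ be an integer, and let $P_1,\dots,P_k$ be the Lagrange basis for the nodes $q,q^2,\dots,q^k$. Choose a positive integer $M$ for which every $c_\ell=MP_\ell(1)/q^\ell$ is an integer. Interpolating $x^{j-1}$ at $x=1$ gives $M=\sum_\ell c_\ell q^{\ell j}$ for $1\le j\le k$.

The first forest has $M$ isolated edges, and $|c_\ell|$ stars with $q^\ell$ leaves whenever $c_\ell<0$. The second has $c_\ell$ such stars whenever $c_\ell>0$. Both have the same number $m$ of edges. Add isolated nodes until each has order $2m$.

As $q\to\infty$, we have $P_1(1)\to1$ and $P_\ell(1)\to0$ for $\ell>1$. Thus almost all edges of the first forest are isolated, while all edges of the second lie in large stars. The adjacency densities converge weakly to $\frac12(\delta_{-1}+\delta_1)$ and $\delta_0$. The Laplacian densities converge weakly to $\frac12(\delta_0+\delta_2)$ and $\frac12(\delta_0+\delta_1)$. The test function $\min\{|x|,2\}$ separates each pair of limits by at least $1/2$. ∎

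By contrast, Theorem 3.5 gives error at most $4/r$ for both matrices on every graph of average degree one.

The second family consists of graphs whose egonets are bipartite. Under an odd girth condition, the sum $\lambda_1+\lambda_n$ was studied in [18]. Braga, Moraes and Santos [19] bound the total asymmetry of the spectrum when deleting one edge makes the graph bipartite. Our method bounds the total asymmetry in terms of the odd girth.

**Corollary 5.2.** *Let a simple graph have $m$ edges, odd girth $g\ge5$, and adjacency eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then*
$$
\sum_{i=1}^n|\lambda_i+\lambda_{n+1-i}|\le4\kappa_{g-1}m=\big(2\pi+O(1/g)\big)\frac mg .
$$
*For every odd $g\ge5$, some graph of odd girth $g$ makes the left side at least $4m/g$.*

*Proof.* Take the kernel $K$ of Theorem 3.6 with $N=g-1$. All closed walks of length at most $N$ have even length, so Lemma 3.2 gives $\mu^K(A)=\mu^K(-A)$. The left side equals $nW_1(\mu(A),\mu(-A))$, which is therefore at most $2n\kappa_N\rho_1(A)=4\kappa_Nm$.

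For the lower bound, take the folded cube, obtained from the $g$-dimensional hypercube by identifying antipodal nodes. It is $g$-regular and has odd girth $g$. Its eigenvalues have the form $g-2j$ with $j$ even. Every sum of two eigenvalues is thus congruent to $2$ modulo $4$, and the left side is at least $2n=4m/g$. ∎

The folded cube also shows that the average degree $d$ in our adjacency bounds cannot be replaced by the root mean square eigenvalue $\sqrt d$. It has the same egonets of radius $(g-3)/2$ as its bipartite double cover. Yet the two spectral densities are at distance at least $1=d/g$.

## 6 Conclusion

Egonets of radius $r$ determine the spectral density of a symmetric matrix to an accuracy set by its mean absolute off-diagonal row sum, however large its spectral radius. For normalized Laplacians of weighted graphs, we have determined up to constants the error attainable from random egonets and the price of keeping only their moments.

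Three points remain open. We have located the asymptotic constant in $\mathcal E_r(\rho)$ only between $1/2$ and $\pi/4$. The lower bound of Theorem 4.2 uses edge weights, and we have not proved it for normalized Laplacians of unweighted graphs. Finally, our bounds concern the radius and number of egonets, and say nothing about the number of nodes they contain.
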